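# A short proof of consistency for the adaptively weighted Fisher's method

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptively weighted (AW) Fisher's method combines p-values by selecting the subset of studies with the smallest Fisher p-value. The main theorem of Fang et al. (2019) states that this subset converges to the set of studies with non-zero effects. We derive the theorem from one elementary inequality, which bounds the effect of adding a single study to a subset. The proof uses no asymptotic expansion, and it needs neither independence nor exact uniformity of the null p-values. We also obtain asymptotic Bahadur optimality without using consistency, and we examine the convergence rates of the weights.

**Key words:** adaptive weights; Bahadur slope; Fisher's method; meta-analysis; selection consistency.

## 1. Introduction

When several studies address one question on different platforms, a meta-analysis is often based on their p-values alone. The classical procedure is that of Fisher (1925), whose asymptotic Bahadur optimality (ABO) was established by Littell and Folks (1971, 1973). It does not, however, tell us which studies carry the signal. In an example of Huo et al. (2017), the vectors $(0.001,1,1)$ and $(0.1,0.1,0.1)$ have the same Fisher p-value, although the first suggests an effect in one study and the second an effect in all three.

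Li and Tseng (2011) introduced the AW-Fisher method, which separates such patterns by giving each study a data-dependent weight of 0 or 1. Huo et al. (2017) developed fast algorithms for it. Fang et al. (2019) showed that the weights are consistent and that the test is ABO. Fang, Chang and Tseng (2024) revisited both results and stated consistency explicitly as convergence in probability. Their proof is in a supplement that we were unable to consult, so our direct comparison is with the 2019 proof.

That proof expands a ratio of chi-squared tails for a block of omitted non-null studies, and another for a block of included null studies. It then chains the two through intermediate subsets to compare every candidate with the true set. Candidates containing no signal require a separate case.

Here we compare the selected set only with the sets that differ from it in one study. A single finite-sample inequality covers both directions, so the expansions, the chaining and the separate case all disappear. We keep from Fang et al. (2019) the classical formula for the chi-squared tail and the distinction between omitted signals and included nulls. That distinction, and comparisons in one variable at a time, are also familiar from model selection (Nishii, 1984; Nishii, Bai and Krishnaiah, 1988). No result of these papers is used in our proofs.

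Section 2 defines the method and Section 3 proves the main theorem. The next two sections are complements: Section 4 treats ABO and Section 5 treats convergence rates. Section 6 concludes.

## 2. The adaptively weighted Fisher's method

Let $K$ be fixed, and let study $k$ have effect size $\theta_k$ and p-value $p_k\in(0,1]$, for $k=1,\dots,K$. The null hypothesis $H_0$ is that every $\theta_k$ is zero. The alternative $H_A$ is that
$$A^*=\{k:\theta_k\ne0\}$$
is non-empty. The true weight vector $\mathbf w^*$ is the indicator of $A^*$.

We identify a non-zero vector of binary weights with its support $A\subseteq\{1,\dots,K\}$, and write
$$x_k=-\log p_k,\qquad x_A=\sum_{k\in A}x_k,\qquad X=\sum_{k=1}^Kx_k,\qquad E_m(x)=\sum_{j=0}^{m-1}\frac{x^j}{j!}.$$
Integration by parts gives $P(\chi^2_{2m}\ge2x)=e^{-x}E_m(x)$ for $x\ge 0$. The Fisher p-value of the studies in $A$ is therefore
$$L(A)=e^{-x_A}E_{|A|}(x_A).\tag{1}$$

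Let $\hat A$ minimize $L$ over the non-empty subsets, with ties broken by any rule. The adaptive weight vector $\hat{\mathbf w}$ is the indicator of $\hat A$, and the AW-Fisher statistic is $S=-\log L(\hat A)$.

## 3. Consistency of the adaptive weights

Let $n_k$ be the sample size of study $k$ and let $n$ be the average sample size. In the setting of Fang et al. (2019), $n_k/n\to\lambda_k>0$, and $-(2/n_k)\log p_k$ converges to the exact slope $c_k$. This slope is positive if $\theta_k\neq0$ and zero otherwise, and null p-values are uniform. We use only two consequences of this setting.

**(A1)** For every $k$, $x_k/n\to\lambda_kc_k/2$ in probability. The limit is finite, and it is positive for $k\in A^*$.

**(A2)** For $k\notin A^*$, $P(p_k\le t)\le t$ for all $t>0$.

Since $\hat{\mathbf w}$ is never zero, consistency is a statement about $H_A$.

**Theorem 1** (Fang et al., 2019). *Under $H_A$, (A1) and (A2), $P(\hat{\mathbf w}=\mathbf w^*)\to1$ as $n\to\infty$.*

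*Proof.* Let $A$ have $m\ge1$ elements and let $k\notin A$. Then
$$\frac{p_k\,x_A}{K}\ \le\ \frac{L(A\cup\{k\})}{L(A)}=p_k\,\frac{E_{m+1}(x_A+x_k)}{E_m(x_A)}\ \le\ p_k\,E_K(X).\tag{2}$$
The equality follows from (1). The upper bound holds because $E_m(x)$ is at least 1 and is non-decreasing in both $m$ and $x\ge0$. The lower bound follows from this monotonicity and $xE_m(x)=\sum_{j=1}^m j\,x^j/j!\le KE_{m+1}(x)$.

Fix $0<a<\min_{k\in A^*}\lambda_kc_k/2$ and $b>\sum_k\lambda_kc_k/2$. By (A1), the event
$$D_n=\{X\le bn,\ \text{and}\ x_k\ge an\ \text{for all}\ k\in A^*\}$$
has probability tending to one. As $E_K$ is a polynomial, $e^{-an}E_K(bn)<1$ for all large $n$. Take such an $n$ and suppose that $D_n$ occurs.

If some $k\in A^*$ were missing from $\hat A$, the upper bound in (2) would show that adding it multiplies $L(\hat A)$ by at most $e^{-an}E_K(bn)<1$. This contradicts minimality, so $A^*\subseteq\hat A$.

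If $k\in\hat A\setminus A^*$, then $A=\hat A\setminus\{k\}$ still contains $A^*$, so it is non-empty and $x_A\ge an$. Since $L(\hat A)\le L(A)$, the lower bound in (2) gives
$$p_k\le \frac{K}{an}.\tag{3}$$

Thus, on $D_n$, we have $\hat A=A^*$ unless some null study satisfies (3). By (A2),
$$P(\hat{\mathbf w}\ne\mathbf w^*)\le P(D_n^c)+\frac{K^2}{an}\longrightarrow0.\qquad\square$$

**Remark 1.** The assumptions do not imply almost sure convergence, even with independent studies and almost sure slopes. Let $K=2$, $A^*=\{1\}$ and $p_1=e^{-n}$, and draw a new independent uniform $p_2$ for each integer $n$. The ratio
$$L(\{1,2\})/L(\{1\})=p_2(1+n-\log p_2)$$
is increasing in $p_2$, and is below 1 when $p_2\le1/(2n)$ and $n\ge3$. By the second Borel–Cantelli lemma, $\hat A\ne A^*$ infinitely often with probability one.

On the other hand, suppose that (A1) holds almost surely and that $np_k\to\infty$ almost surely for each null study. Then $D_n$ eventually holds and (3) eventually fails for every null study, so the same proof gives almost sure convergence.

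## 4. The asymptotic Bahadur optimality of the test

Let $H$ be a combining statistic that is non-increasing in each p-value, with large values significant. Both $S$ and Fisher's statistic $2X$ are of this kind. For independent studies, the p-value of $H$ is
$$p_H=P\{H(U_1,\dots,U_K)\ge H(p_1,\dots,p_K)\},$$
where the $U_k$ are independent and uniform and the $p_k$ are held fixed. Its exact slope is the limit of $-(2/n)\log p_H$, when this exists.

The lower bound in the next proof is the argument of Littell and Folks (1973). The Bonferroni step is used by Fang et al. (2019); see also Berk and Jones (1978). Comparing $\hat A$ with the full set of studies removes the need for consistency.

**Theorem 2** (Fang et al., 2019). *Under (A1), $c_{AW}=c_{Fisher}=\sum_k\lambda_kc_k$, and no statistic $H$ as above has a larger exact slope. The limits hold almost surely if those in (A1) do.*

*Proof.* By monotonicity,
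$$p_H\ge P(U_k\le p_k\text{ for all }k)=e^{-X}.$$
Hence no exact slope exceeds $\lim 2X/n=\sum_k\lambda_kc_k$.

Each of the $2^K-1$ quantities $L(A)$ is uniform when computed from $U_1,\dots,U_K$. Bonferroni's inequality and $L(\hat A)\le L(\{1,\dots,K\})$ give
$$e^{-X}\le p_S\le 2^KL(\hat A)\le2^KE_K(X)\,e^{-X}.$$
Fisher's p-value $E_K(X)e^{-X}$ lies between the same outer bounds. Since $E_K$ is a polynomial and $X/n$ has a finite limit, $n^{-1}\log\{2^KE_K(X)\}\to0$. Both slopes therefore equal $\lim2X/n$. $\square$

## 5. Convergence rates

Fang et al. (2019) announce two rates within their proof, although not in the statement of their theorem. The first is $O(n^{-\ell})$ for including $\ell$ given null studies. The second, for equal sample sizes, is $O(n^\ell\exp\{-\frac n2\sum_{k\in B}c_k\})$ for omitting a set $B$ of $\ell$ non-null studies.

For independent studies and a set $B$ of $\ell$ null studies, (3) immediately gives, for large $n$,
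$$P(B\subseteq\hat A)\le P(D_n^c)+\Big(\frac K{an}\Big)^{\ell}.\tag{4}$$
The first term cannot be dropped in general. Take $K=2$ and $A^*=\{1\}$, and let $V$ and $p_2$ be independent and uniform. Set $p_1=1/2$ if $V\le\epsilon_n$ and $p_1=e^{-n}$ otherwise, where $\epsilon_n\downarrow0$ arbitrarily slowly. Then (A1) and (A2) hold. But $p_2<p_1$ forces $\hat w_2=1$, so $P(\hat w_2=1)\ge\epsilon_n/2$.

Rates therefore require more than exact slopes. We consider normal tests, the setting of the simulations of Fang et al. (2019). Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Proposition 1.** *Let $Y_k=\theta_k\sqrt{n_k}+Z_k$, with the $Z_k$ independent and standard normal, and let $p_k=2\Phi(-|Y_k|)$. Then $c_k=\theta_k^2$. Under $H_A$, for a set $B$ of $\ell\ge1$ studies:*

*(a) if $B\cap A^*=\emptyset$, then $P(B\subseteq\hat A)=O(n^{-\ell})$;*

*(b) if $B\subseteq A^*$, then $P(B\cap\hat A=\emptyset)\le\exp\{-\frac n2\sum_{k\in B}\lambda_kc_k+o(n)\}$.*

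*Proof.* The bounds $2\phi(y+1)\le2\Phi(-y)\le e^{-y^2/2}$, valid for $y\ge0$, give
$$Y_k^2/2\le x_k\le(|Y_k|+1)^2/2+1,\tag{5}$$
and hence $c_k=\theta_k^2$. Fix a sufficiently small $\varepsilon>0$ and let $n$ be large. By (5), $D_n$ holds whenever $\max_k|Z_k|\le\varepsilon\sqrt n$. Thus $P(D_n^c)\le Ke^{-\varepsilon^2n/2}$, and (4) gives (a).

Similarly, $X\le n^2$ whenever $\max_k|Z_k|\le\varepsilon n$, so $P(X>n^2)\le Ke^{-\varepsilon^2n^2/2}$. If $X\le n^2$ and $k\notin\hat A$, then minimality and (2) give $p_kE_K(n^2)\ge1$. By (5), $|Y_k|\le r_n$, where $r_n=\{2\log E_K(n^2)\}^{1/2}=o(\sqrt n)$. For $k\in A^*$,
$$P(|Y_k|\le r_n)\le P(|Z_k|\ge|\theta_k|\sqrt{n_k}-r_n)\le\exp\{-n\lambda_kc_k/2+o(n)\}.$$
Multiplying over $k\in B$ and adding $P(X>n^2)$ proves (b). $\square$

**Remark 2.** Part (b) confirms the announced exponent, but the announced factor $n^\ell$ is too small. Take $K=2$, $n_1=n_2=n$ and $\theta_1=\theta_2=1$. On the event $\{Y_1\ge\sqrt n,\ 1\le Y_2\le2\}$, for large $n$, we have $p_1<p_2$ and $p_2x_1/2\ge\Phi(-2)\,n/2>1$. By (2), $\hat A=\{1\}$ on this event. Therefore
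$$P(\hat w_2=0)\ge\tfrac12\phi(\sqrt n-1)=(8\pi e)^{-1/2}\,e^{-n/2+\sqrt n},$$
which is not $O(ne^{-n/2})$.

## 6. Conclusion

Consistency of the AW-Fisher weights follows from inequality (2). A study with a non-zero effect is selected because its exponentially small p-value outweighs a polynomial factor. Once those studies are selected, a null study can join them only if its p-value is at most of order $1/n$.

The proof of Theorem 1 allows dependent studies and conservative null p-values. It also uses only that no change of a single weight lowers $L$, so the theorem holds for every local minimizer in this sense.
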